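\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Part}{\mathcal{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Hellinger kernels on window measures at small bandwidth:\\ the Koopman generator and an entropy Weyl law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Giannakis and Sz\'ekely represent a state of a flow by the distribution of an observable over a time window, and build a Markov operator $H$ from Hellinger distances between smoothed versions of these distributions. They found numerically that this construction separates timescales. We study $H^*H$ for a fixed window, as the smoothing bandwidth $\sigma$ and the kernel bandwidth tend to zero at suitable rates. For every smooth flow with an aperiodic ergodic measure, and a typical observable with at least two components, a multiple of $I-H^*H$ converges in the strong resolvent sense to $V^*V$, where $V$ is the Koopman generator. We then count slow modes, assuming that the observation is uniformly regular (for example, an embedding with a short window). In dimension three, for every ergodic measure of entropy $h>0$, the number of modes with timescale above $\theta\log(1/\sigma)$ that survive all perturbations by potentials of small mean is $\sigma^{-(D-h\theta)_++o(1)}$. Here $D$ is the sum of the stable and unstable dimensions of the measure. In any dimension the same law holds for small $\theta$, if the measure has exact dimension $1+D$ and satisfies Pesin's entropy formula. Uniform hyperbolicity is not required, and the results cover the fully observed Lorenz 63 attractor with a short window.
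\end{abstract}

\maketitle

\section{Introduction}

Eigenfunctions of kernel integral operators are widely used to extract slow patterns from data generated by dynamical systems. For kernels in delay coordinates this has a spectral explanation: with infinitely many delays, the integral operator commutes with the Koopman group \cite{DG19}. That explanation is limited to the point spectrum. For a mixing system, the limit operator annihilates every function of mean zero.

A different family of methods compares states through probability distributions \cite{TC13,DGS20}. Das, Giannakis and Sz\'ekely \cite{DGS20} attach to a state $x$ the distribution $p_x$ of an observable over the preceding time window. They smooth it by kernel density estimation, and apply Diffusion Maps \cite{CL06} with the Hellinger distance. The order of the samples in a window is discarded, and so is the order of the windows. Even so, their leading eigenvectors follow the orbits of torus flows and pick out slow patterns of the Lorenz 63 system. Their theorems concern moment identities, continuity, invariance and convergence with sample size. They do not relate the spectrum of the operator to the timescales of the flow.

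In this paper we establish such a relation, for the singular values and singular functions of their operator. The starting point is the behavior of the Hellinger distance at small smoothing bandwidth $\sigma$. Two windows on the same orbit overlap, and their squared distance is proportional to the time lag between them. Two windows separated transversally by much more than $\sigma$ are almost mutually singular. The associated random walk therefore performs a Brownian motion in physical time along the orbits, with transverse noise of size $\sigma^{1+o(1)}$. On bounded timescales the noise is invisible, and we obtain the square of the Koopman generator. On timescales of order $\log(1/\sigma)$ the flow amplifies the noise, and we show that the number of stable slow modes then decays at the rate of the Kolmogorov--Sinai entropy.

\section{Contributions and outline of the paper}

Section~\ref{sect:setting} defines the operator and the notion of a regular point. Section~\ref{sect:results} states the results. Theorem~\ref{thm:koop} gives the convergence to $V^*V$ when almost every orbit consists of regular points. Theorem~\ref{thm:typ} shows that this holds for embeddings, and for typical observations with two or more components. Under a uniform regularity assumption, Theorems~\ref{thm:three} and~\ref{thm:any} give the Weyl law for the stable eigenvalue count. The first covers all logarithmic timescales for measures of positive entropy in dimension three. The second covers an initial range of such timescales in any dimension, for exact dimensional measures satisfying Pesin's formula. All proofs are in Sect.~\ref{sect:proofs}. Section~\ref{sect:examples} treats two of the systems studied in \cite{DGS20}.

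\section{Window measures and their kernel operator}\label{sect:setting}

\begin{Assumption}\label{as:flow}
$\hat X\subset\real^m$ is a closed smooth manifold of dimension $n$, and $\Psi_t$ is the flow of a smooth vector field $\vec V$ on it. The probability measure $\mu$ is invariant and ergodic, has support $X$, and is not carried by an equilibrium or a closed orbit. The observation map $f:\hat X\to\real^d$ is smooth, and $d\ge2$.
\end{Assumption}

A compact invariant set of a flow on $\real^n$ is brought into this setting by cutting off the vector field far from it. We write $U^tu=u\circ\Psi_t$ for the Koopman group on $L^2(\mu)$, $V$ for its skew-adjoint generator, and $h$ for the entropy of $(\Psi_1,\mu)$. Unmarked norms are those of $L^2(\mu)$.

Fix a window $T=[-\Delta t,0]$ and put $g_x(t)=f(\Psi_tx)$. Let $p_x$ be the image under $g_x$ of the uniform probability on $T$. Let $\rho_x$ be the density of its convolution with the centered Gaussian of covariance $\sigma^2I$. As in \cite{DGS20}, with Lebesgue reference measure, define
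\[
d_H^2(x,y)=\int_{\real^d}\big(\sqrt{\rho_x}-\sqrt{\rho_y}\big)^2,\qquad k(x,y)=e^{-d_H^2(x,y)/\epsilon},\qquad q(x)=\int k(x,y)\,d\mu(y),
\]
\[
j(x,y)=\frac{k(x,y)}{q(x)},\qquad v(y)=\int j(x,y)\,d\mu(x),\qquad Hu(y)=\frac1{v(y)}\int j(x,y)u(x)\,d\mu(x).
\]
The measure $j\,d\mu\,d\mu$ has marginals $\mu$ and $v\mu$, and $H:L^2(\mu)\to L^2(v\mu)$ is the corresponding conditional expectation. Thus $H^*H$ is a compact, self-adjoint Markov operator on $L^2(\mu)$. It is the bistochastic normalization of $k$ due to Coifman and Hirn \cite{CH13}. We study
\begin{equation}\label{eq:form}
\Lap=\frac{I-H^*H}{2\delta^2},\qquad \delta=\frac{\epsilon\,\Delta t}2,\qquad
\Q(u)=\langle u,\Lap u\rangle=\frac1{2\delta^2}\iint j(x,y)\,|u(x)-Hu(y)|^2\,d\mu\,d\mu .
\end{equation}

\begin{Assumption}\label{as:band}
Put $L=\log(1/\sigma)$. As $\sigma\to0$, the kernel bandwidth $\epsilon=\epsilon(\sigma)$ satisfies $\epsilon L^2\to0$ and $\log(1/\epsilon)=o(L)$.
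\end{Assumption}

One may take $\epsilon=L^{-3}$. We call $x\in X$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\dot g_x\neq0$ on $T$. If $g_x(t)=g_x(t')$ for distinct $t,t'\in T$, then $\dot g_x(t)$ and $\dot g_x(t')$ are not parallel.
\item[(R2)] Let $N_t\xi$ be the component of $D(f\circ\Psi_t)(x)\xi$ orthogonal to $\dot g_x(t)$. If $N_t\xi=0$ for all $t\in T$, then $\xi\in\real\vec V(x)$.
\item[(R3)] $p_y\ne p_x$ for all $y\in X\setminus\{x\}$.
\end{itemize}

\section{Spectral structure at small bandwidth}\label{sect:results}

\subsection{The Koopman generator}

\begin{theorem}\label{thm:koop}
Let Assumptions~\ref{as:flow} and~\ref{as:band} hold, and suppose that $\mu$-a.e.\ orbit consists of regular points. Then $\Lap\to V^*V$ in the strong resolvent sense as $\sigma\to0$. In particular, for every $t\in\real$,
\[
\cos\big(t\sqrt{\Lap}\big)\longrightarrow\tfrac12\big(U^t+U^{-t}\big)\quad\text{strongly on }L^2(\mu).
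\]
\end{theorem}

\begin{theorem}\label{thm:typ}
Let Assumption~\ref{as:flow} hold. The regular points form an open subset of $X$. Almost every orbit consists of regular points in each of the following cases.
\begin{itemize}
\item[(i)] $f$ embeds a neighborhood of $X$.
\item[(ii)] $f=f_0+f_1$, where $f_0$ is any smooth map, and $f_1:\real^m\to\real^d$ is a polynomial map of degree at most $2n+2$ outside a Lebesgue null set.
\end{itemize}
\end{theorem}

\paragraph{Remark} The limit does not depend on $f$, on $\Delta t$, or on a metric, and $\mu$ may be fractal. For real $u\in L^2(\mu)$, Theorem~\ref{thm:koop} gives $\langle u,\cos(t\sqrt\Lap)u\rangle\to\langle u,U^tu\rangle$. So the unordered window measures yield the autocorrelation function and power spectrum of every real observable, including the continuous part. This applies in particular to the window moments of \cite{DGS20}.

\subsection{The number of slow modes}

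In view of Theorem~\ref{thm:koop}, we assign to an eigenvalue $\lambda$ of $\Lap$ the timescale (half-period) $\pi/\sqrt\lambda$. To reach timescales that grow as $\sigma\to0$, we need uniform control of the observation.

\begin{Assumption}\label{as:unif}
One of the following holds.
\begin{itemize}
\item[(U1)] Every point of $X$ is regular.
\item[(U2)] $f$ embeds a neighborhood of $X$, and $\Delta t<2\pi/\Lambda$. Here $\Lambda$ is a Lipschitz constant of some smooth, compactly supported vector field on $\real^d$ that agrees with $f_*\vec V$ on $f(X)$.
\end{itemize}
\end{Assumption}

Case (U2) allows equilibria in $X$. For $\theta>0$ put $\lambda_\theta=(\pi/\theta L)^2$. For $0<\eta<1$, define the \emph{stable count}
\[
\mathcal N_\eta(\theta)=\min\Big\{\#\{\text{eigenvalues of }\Lap+W\text{ below }\lambda_\theta\}\ :\ W\in L^\infty(\mu),\ W\ge0,\ \int W\,d\mu\le\eta\lambda_\theta\Big\}.
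\]
Eigenvalues are counted with multiplicity. An admissible potential raises the energy of an evenly spread mode by about $\eta\lambda_\theta$ at most, but it can remove modes concentrated on sets of vanishing measure. It plays the role of the discarded set in Katok's formula for the entropy \cite{Katok80}. Testing on constants shows that $\mathcal N_\eta(\theta)\ge1$.

If $n=3$ and $h>0$, Ruelle's inequality shows that the Lyapunov exponents are $\chi^+>0$, zero, and $-\chi^-<0$.

\begin{theorem}\label{thm:three}
Let Assumptions~\ref{as:flow}--\ref{as:unif} hold with $n=3$ and $h>0$. Put $D=h/\chi^++h/\chi^-$. Then for every $\theta>0$,
\begin{equation}\label{eq:weyl}
\lim_{\eta\to0}\ \limsup_{\sigma\to0}\ \left|\frac{\log\mathcal N_\eta(\theta)}{\log(1/\sigma)}-(D-h\theta)_+\right|=0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{as:flow}--\ref{as:unif} hold, with $n$ arbitrary. Suppose that $\log\mu(B(x,r))/\log r\to1+D$ a.e.\ as $r\to0$, and that $h$ equals the sum of the positive Lyapunov exponents, counted with multiplicity. Then \eqref{eq:weyl} holds for $0<\theta<\theta_0$, where $\theta_0>0$ depends only on the flow.
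\end{theorem}

\paragraph{Remark} On a logarithmic scale, the stable count is affine in the timescale. Its intercept gives the dimension and its slope gives the entropy. Taking $W=0$ shows that, for the same $\theta$, the operator $\Lap$ itself has at least $\sigma^{-(D-h\theta)_++o(1)}$ eigenvalues below $\lambda_\theta$. In the setting of Theorem~\ref{thm:three}, any fixed number of its leading modes therefore have timescales at least $(1/\chi^++1/\chi^--o(1))L$. The hypotheses on $\mu$ in Theorem~\ref{thm:any} hold, for instance, for every ergodic invariant volume.

\paragraph{Comparison with previous works} The closest predecessor of Theorem~\ref{thm:koop} is the cone kernel of Giannakis \cite{G15}. It produces diffusion along orbits on a smooth manifold, using velocities estimated from ordered samples. Operators that converge spectrally to $V$ are constructed from ordered samples in \cite{DGS21}. Approximate Koopman eigenfunctions are obtained from delay kernels in \cite{G21}, under spectral gap conditions. Laplacians that degenerate along a foliation are studied as adiabatic limits; see \cite{KY07}. A timescale logarithmic in the noise level is known for volume-preserving Anosov maps \cite{FNW04}, with a constant expressed through entropy for toral automorphisms \cite{FW03}. Theorems~\ref{thm:three} and~\ref{thm:any} count modes at such timescales, without uniform hyperbolicity, mixing or a smooth invariant measure. The linear growth of $d_H^2$ used below is familiar from location families with jumps \cite{IH81}.

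\paragraph{Strength and limitations} The results concern $H^*H$; we make no claim about the eigenfunctions of $H$ itself. Scalar observations are excluded. We work with the population operator and give no finite-sample rates. The upper bound in \eqref{eq:weyl} is proved only for the stable count. For the ordinary count we prove the lower bound.

\section{Proofs of theorems}\label{sect:proofs}

The letters $c,C$ denote positive constants independent of $\sigma$. An event holds \emph{w.h.p.} if its probability tends to one as $\sigma\to0$. Joint convexity of the squared Hellinger distance, and its domination by the $L^1$ distance, give
\begin{equation}\label{eq:global}
d_H(x,y)\le C|x-y|/\sigma,\qquad d_H^2(x,\Psi_sx)\le2|s|/\Delta t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:typ}}

Let $x_0$ satisfy (R1) and (R2). For $x$ near $x_0$, the points near $x$ are uniquely of the form $\Psi_s\exp_x\zeta$, with $s$ and $\zeta\perp\vec V(x)$ small. There are $s_0,c>0$ such that the following hold on $T'=[-\Delta t-2s_0,2s_0]$, uniformly for $x$ near $x_0$.
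\begin{itemize}
\item[(G1)] $|g_x(t)-g_x(t')|\ge c|t-t'|$ for $|t-t'|\le c$. The set of $t$ for which $|g_x(t)-g_x(t')|\le\varrho$ for some $t'$ with $|t-t'|>c$ has length $O(\varrho)$.
\item[(G2)] For each $\zeta\perp\vec V(x)$, we have $|N_t\zeta|\ge c|\zeta|$ on a subset of $[-\Delta t+s_0,-s_0]$ of length at least $c$.
\item[(G3)] For small $\zeta\perp\vec V(x)$, the point $f(\Psi_t\exp_x\zeta)$ is at distance at least $c|\zeta|/2$ from $g_x(T')$ on a subset of $[-\Delta t+s_0,-s_0]$ of length at least $c/2$.
\end{itemize}
For (G1), note that $g_{x_0}$ has finitely many crossings, and that $(t,t')\mapsto g_x(t)-g_x(t')$ is bi-Lipschitz near each of them. Statement (G2) follows from (R2) by compactness. For (G3), remove from the set in (G2) the exceptional set of (G1) for a small fixed $\varrho$, and expand to first order in $\zeta$.

If $y=\Psi_s\exp_x\zeta$ with $(s,\zeta)\neq0$ small, then $p_y$ and $p_x$ have different supports. This follows from (G3) if $\zeta\ne0$, and from (G1) otherwise. So $x\mapsto p_x$ is injective near $x_0$. This map is weakly continuous on the compact set $X$. Hence (R3) at $x_0$ implies (R3) nearby. Since (R1) and (R2) are open conditions, regularity is open.

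In case (i), every point of $X$ is regular except for equilibria and points of period at most $\Delta t$. Indeed, its window is an embedded arc, and $D\Psi_t$ is invertible and preserves $\vec V$. The exceptional set is invariant and null.

For (ii) we use the parameter count of \cite{SYC91}, with Fubini's theorem as in \cite{BGS20}. If a smooth family of conditions on $f_1$ has fewer parameters than the codimension of each condition, then almost no $f_1$ satisfies any of them. Our polynomials can interpolate values at $2n+2$ points, and first-order jets at $n+1$ points. Fix $x$ that is neither stationary nor periodic, and consider all windows on its orbit.

A zero of $\dot g_x$ is a condition of codimension $d$, with one parameter. A tangential crossing has codimension $2d-1$, with two parameters. If (R2) fails, there is a unit $\xi\perp\vec V(x)$ such that $D(f\circ\Psi_t)\xi$ is parallel to $\dot g_x(t)$ at $n+1$ rational times. This has codimension at least $n+1$, with fewer than $n$ parameters.

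Suppose finally that $p_y=p_{x'}$, where $x'$ is on the orbit of $x$ and $y\ne x'$. The window of $y$ misses a subarc of the window of $x'$. Choose $n+1$ rational times $t_i$ with $\Psi_{t_i}x$ in that subarc. Then $f(\Psi_{t_i}x)=f(\Psi_{t_i'}y)$ for some $t_i'\in T$. These are $d(n+1)$ independent affine conditions on $f_1$, with $2n+1$ parameters.

Thus the orbit of $x$ consists of regular points for a.e.\ $f_1$. The set of pairs $(x,f_1)$ for which this fails is a countable union of compact sets. Fubini's theorem completes the proof. \qed

\subsection{The Hellinger distance at small bandwidth}

From now on $K$ is either a fixed compact set of regular points or, under Assumption~\ref{as:unif}, the set $\{x\in X:|\vec V(x)|\ge\sigma^{1/4}\}$. Under (U1), the latter is $X$ for small $\sigma$. The estimates also hold on a slightly larger set $K^+$. This is a compact neighborhood of $K$ in the first case, and $\{|\vec V|\ge c\sigma^{1/4}\}$ in the second.

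\begin{lemma}\label{lem:hell}
There are $c_0,s_0,C_0>0$ such that the following hold for small $\sigma$ and all $x\in K$.
\begin{itemize}
\item[(a)] If $y\in X$ and $d_H^2(x,y)\le c_0$, then $y=\Psi_s\exp_x(\sigma\xi)$ with $|s|\le s_0$, $\xi\perp\vec V(x)$ and $|\xi|\le C_0$.
\item[(b)] For every $y$ of this form,
\[
d_H^2(x,y)=\frac{2|s|}{\Delta t}+\frac2{\Delta t}\int_{T\cap(T+s)}\big(1-e^{-|N_t\xi|^2/8}\big)\,dt+O(\sigma^{1/5}).
\]
\end{itemize}
\end{lemma}

\paragraph{Proof} First let $K$ be fixed. Suppose that $\sigma\to0$ and $d_H(x,y)\to0$ along a sequence with $x\in K$. Then limit points of $x$ and $y$ have the same window measure, so they coincide by (R3). Hence for small $c_0$ and $\sigma$ we have $y=\Psi_s\exp_x\zeta$, with $s$ and $\zeta$ small.

Suppose that $|\zeta|>C_0\sigma$, with $C_0$ large. The $c|\zeta|/4$-neighborhood of $g_x(T)$ has $\rho_x$-mass close to one. By (G3), its $\rho_y$-mass is at most $1-c/(4\Delta t)$. This bounds $d_H(x,y)$ from below, and proves (a) after decreasing $c_0$.

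For (b), call $t\in T'$ good if it is at distance more than $\sigma L^2$ from the endpoints of $T$, $T+s$ and $T'$, and lies outside the exceptional set of (G1) with $\varrho=\sigma L^2$. The other times have total length $O(\sigma L^2)$. For good $t$ and $w\perp\dot g_x(t)$ with $|w|\le L$, the map $(t,w)\mapsto g_x(t)+\sigma w$ is injective. Its Jacobian is $\sigma^{d-1}|\dot g_x(t)|(1+O(\sigma L))$.

The density $\rho_y$ is the average, over $t'\in T+s$, of Gaussians centered at $f(\Psi_{t'}\exp_x\sigma\xi)$. At the point $g_x(t)+\sigma w$, the times $|t'-t|>C\sigma L$ contribute less than any power of $\sigma$. For the other times, the center is
\[
g_x(t)+(t'-t)\dot g_x(t)+\sigma D(f\circ\Psi_t)\xi+O(\sigma^2L^2).
\]
Integrating in $t'$, we find that in the coordinates $(t,w)$ the measure $\rho_y$ has density
\[
(\Delta t)^{-1}1_{T+s}(t)\,(2\pi)^{-(d-1)/2}e^{-|w-N_t\xi|^2/2}+O(\sigma L^C).
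\]
The same holds for $\rho_x$, with $s=0$ and $\xi=0$. The main terms have mass $1-O(\sigma L^C)$ on this region, so both measures give mass $O(\sigma L^C)$ to its complement. Therefore
\[
\int\sqrt{\rho_x\rho_y}=\frac1{\Delta t}\int_{T\cap(T+s)}e^{-|N_t\xi|^2/8}\,dt+O(\sigma^{1/3}),
\]
which gives (b).

Under (U2), we identify $X$ with $f(X)$ for this lemma and the next, and use the extended vector field on $\real^d$. Distances in $X$ change by a bounded factor. Dilation about $x$ by $1/|\vec V(x)|$ preserves Hellinger distances, if $\sigma$ is replaced by $\sigma/|\vec V(x)|\le C\sigma^{3/4}$. The dilated fields $\vec V(x+|\vec V(x)|\,\cdot\,)/|\vec V(x)|$ have compact closure in $C^\infty_{\rm loc}$. Each field in the closure is $\Lambda$-Lipschitz and has unit length at the origin. By Yorke's theorem \cite{Y69}, its closed orbits have period at least $2\pi/\Lambda>\Delta t$. So the origin is regular for each of these fields. The dilated points $y$ in (a) stay bounded, because their windows pass near that of the origin. The preceding proof is thus uniform over this compact family, with error $O(\sigma^{1/4})$. \qed

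\subsection{Estimates for the quadratic form}

Let $\Part$ be the partition of $X$ by a cubic grid in $\real^m$ of side $r=\sigma\epsilon^2=\sigma^{1+o(1)}$. We call its elements \emph{cells}, and write $\bar u$ for the conditional expectation of $u$ on $\Part$. Since $d_H\le\sqrt2$,
\begin{equation}\label{eq:harnack}
d_H(x,x')\le\epsilon\quad\Longrightarrow\quad k(x,\cdot)\le Ck(x',\cdot),\quad q(x)\le Cq(x'),\quad j(x,\cdot)\le Cj(x',\cdot).
\end{equation}
By \eqref{eq:global}, this applies to points of one cell, and to time shifts of length at most $c\epsilon^2$. In particular $q\ge c\mu(P)$ on each cell $P$, so $\int q^{-1}d\mu\le\sigma^{-n-1}$. Call $x$ \emph{thin} if $q(x)<\sigma^{n+4}$, and \emph{thick} otherwise. The thin points have measure at most $\sigma^3$.

Put $\ell(t)=e^{-|t|/\delta}/(2\delta)$ and $m_2=\int_{|t|\le\delta L}t^2\ell\,dt=(2+o(1))\delta^2$. The function $\kappa(t)=m_2^{-1}\int_{|t|}^{\delta L}s\ell(s)\,ds$ is a probability density on $[-\delta L,\delta L]$. Define $\tilde u=\int\kappa(t)U^tu\,dt$. Integration by parts gives $V\tilde u=m_2^{-1}\int_{|t|\le\delta L}t\ell(t)U^tu\,dt$. Hence, for every constant $b$,
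\begin{equation}\label{eq:cs}
m_2|V\tilde u(x)|^2\le\int_{|t|\le\delta L}\ell(t)\,|u(\Psi_tx)-b|^2\,dt .
\end{equation}
Finally, let $\osc u=\sup\{|u(x)-u(y)|:x,y\in X,\ |x-y|\le\sigma\}$.

\begin{lemma}\label{lem:form}
The following hold uniformly in $u\in L^2(\mu)$.
\begin{itemize}
\item[(a)] $\int_{K\cap\{\rm thick\}}|V\tilde u|^2\,d\mu\le(1+o(1))\Q(u)$.
\item[(b)] $\|\tilde u-u\|+\|\bar u-u\|\le C\Q(u)^{1/2}$.
\item[(c)] Let $u$ lie in the domain of $V$, vanish outside $K$, and satisfy $|u|\le1$. Then
\[
\Q(u)^{1/2}\le(1+o(1))\|Vu\|+C(\osc u+\sigma)/\delta .
\]
This also holds for $u$ with values in a Hilbert space.
\end{itemize}
\end{lemma}

\paragraph{Proof} Let $x\in K$ and $d_H^2(x,y)=O(\epsilon L)$. By Lemma~\ref{lem:hell} and (G2), this is equivalent to $|s|+|\xi|^2=O(\epsilon L)$. Write $s=s(x,y)$. Then $|y-\Psi_sx|=o(\sigma)$. Exchanging $x$ and $y$ gives $s(y,x)=-s(x,y)+O(\sigma^{3/4})$.

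For $t=O(\epsilon L)$, the point $\Psi_ty$ has coordinates $(s+t,\xi)$. This shift changes the integral in Lemma~\ref{lem:hell}(b) by $O(|t||\xi|^2)=O(\epsilon^2L^2)=o(\epsilon)$. Therefore
\begin{equation}\label{eq:shift}
k(x,\Psi_ty)=(1+o(1))\,e^{(|s|-|s+t|)/\delta}\,k(x,y).
\end{equation}
We draw two consequences for thick $x\in K$.

First, let $B_x$ be the flow box $|s|,|\xi|^2\le A\epsilon L$, with $A$ so large that $k(x,\cdot)\le\sigma^{2n+8}$ outside it. By invariance, $\mu$ is the product of $ds$ and a transverse measure on this box. So the probability measure $j(x,\cdot)\mu$ gives mass at most $\sigma^3$ to the complement of $B_x$. On $B_x$, by \eqref{eq:shift},
\begin{equation}\label{eq:laplace}
s(x,y)\ \text{ has density }\ (1+o(1))\,\ell(s).
\end{equation}

Second, applying \eqref{eq:shift} in each variable gives $k(\Psi_tx,\Psi_ty)=(1+o(1))k(x,y)$. By \eqref{eq:global}, this covers all $y$ for which the left side exceeds $\sigma^{2n+8}$. Integrating in $y$ gives $q(\Psi_tx)\le(1+o(1))q(x)$. Now apply \eqref{eq:shift} with base point $y$. For $y\in B_x$ and $|t|\le\delta L$, we obtain
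\begin{equation}\label{eq:lower}
j(\Psi_tx,y)\ge(1-o(1))\,2\delta\,\ell(t)\,j(x,y).
\end{equation}

To prove (a), fix $\gamma>0$. Let $\Gamma$ be the set of pairs with $x\in K$ thick, $y\in B_x$ and $|s(y,x)|\le\gamma\delta$. For a given pair $(x',y)$, the times $|t|\le\delta L$ with $(\Psi_{-t}x',y)\in\Gamma$ have total length at most $2\gamma\delta$. By invariance of $\mu$, and then by \eqref{eq:lower}, \eqref{eq:cs} and \eqref{eq:laplace},
\begin{align*}
2\gamma\delta\cdot2\delta^2\Q(u)
&\ge\int_{|t|\le\delta L}\iint_\Gamma j(\Psi_tx,y)\,|u(\Psi_tx)-Hu(y)|^2\,d\mu\,d\mu\,dt\\
&\ge(1-o(1))\,2\delta\,m_2\,(1-e^{-\gamma})\int_{K\cap\{\rm thick\}}|V\tilde u|^2\,d\mu .
\end{align*}
Letting $\gamma\to0$ after $\sigma\to0$ proves (a).

For (b), put $e(x)=\int j(x,y)|u(x)-Hu(y)|^2d\mu(y)$, so that $\int e\,d\mu=2\delta^2\Q(u)$. If $d_H(x,x')\le\epsilon$, then \eqref{eq:harnack} gives $|u(x)-u(x')|^2\le C(e(x)+e(x'))$. Averaging over cells bounds $\|\bar u-u\|$. Chaining along orbits gives $\|U^tu-u\|\le C(1+|t|/\epsilon^2)\delta\,\Q(u)^{1/2}$. Since $\int|t|\kappa\,dt\le C\delta$, this bounds $\|\tilde u-u\|$.

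For (c), replacing $Hu(y)$ by $u(y)$ can only increase the integral in \eqref{eq:form}. If $x\in K^+$ is thick and $y\in B_x$, then
\[
|u(y)-u(x)|\le|u(\Psi_{s(x,y)}x)-u(x)|+\osc u .
\]
By \eqref{eq:laplace}, the first term on the right has mean square at most
\[
(1+o(1))\int\ell(s)\|U^su-u\|^2ds\le(2+o(1))\delta^2\|Vu\|^2 .
\]
For every other pair with $u(x)\ne u(y)$, either $x$ is thin or $k(x,y)\le\sigma^{2n+8}$. When $x\notin K^+$, this follows from Lemma~\ref{lem:hell}(a) at $y$. These pairs have total mass $O(\sigma^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:koop}}

We use the variational approach to resolvent convergence \cite{M94}. Let $\mathcal C$ consist of the $C^1$ functions that vanish near the compact set $X_0$ of non-regular points of $X$.

We first show that $\mathcal C$ is a core for $V$. The $C^1$ functions form a core, since they are dense and invariant under $U^t$. The set $\Psi_{[0,1]}X_0$ is compact and null. Choose smooth $b_i$ with values in $[0,1]$, vanishing near it and tending to one a.e. Then $\beta_i=\int_0^1U^tb_i\,dt$ vanishes near $X_0$ and tends to one, and $V\beta_i=U^1b_i-b_i\to0$ in $L^2(\mu)$. So $\beta_i\psi\to\psi$ in graph norm for every $\psi\in C^1$.

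Lemma~\ref{lem:form}(c) gives $\limsup\Q(\psi)\le\|V\psi\|^2$ for $\psi\in\mathcal C$. Conversely, let $u_\sigma$ be uniformly bounded and converge weakly to $u$. Then $\tilde u_\sigma$ has the same weak limit, and $|V\tilde u_\sigma|\le C/\delta$. For $\psi\in\mathcal C$, Lemma~\ref{lem:form}(a) gives
\[
|\langle\tilde u_\sigma,V\psi\rangle|=|\langle V\tilde u_\sigma,\psi\rangle|\le(1+o(1))\Q(u_\sigma)^{1/2}\|\psi\|+C\sigma^3/\delta .
\]
Since $\mathcal C$ is a core and $V^*=-V$, it follows that $\|Vu\|^2\le\liminf\Q(u_\sigma)$. Here $\|Vu\|=\infty$ outside the domain of $V$.

Now let $w$ be bounded and $u_\sigma=(I+\Lap)^{-1}w$. This resolvent is a convex combination of powers of $H^*H$, so $\|u_\sigma\|_\infty\le\|w\|_\infty$. Also, $u_\sigma$ minimizes $\Q(u)+\|u-w\|^2$. By the two inequalities above, every weak limit $u$ of $u_\sigma$ minimizes $\|Vu\|^2+\|u-w\|^2$, and the minimum values converge. Thus $u=(I+V^*V)^{-1}w$. Both summands are lower semicontinuous, so $\|u_\sigma-w\|\to\|u-w\|$ and the convergence is strong. Bounded functions are dense, which proves strong resolvent convergence. The last assertion follows by applying the bounded continuous function $\lambda\mapsto\cos(t\sqrt{|\lambda|})$. \qed

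\subsection{Two counting lemmas}

In the rest of this section Assumptions~\ref{as:flow}--\ref{as:unif} hold, and $K=\{|\vec V|\ge\sigma^{1/4}\}$. The function $\log|\vec V|$ has bounded derivative along orbits. By the ergodic theorem and recurrence, $\log|\vec V(\Psi_tx)|=o(|t|)$ for a.e.\ $x$.

We need Bohman's inequality \cite{B60,EGR04}: \emph{if the characteristic function of a probability measure on $\real$ vanishes outside $(-\theta',\theta')$, then its second moment is at least $(\pi/\theta')^2$.} It converts a bound on the dependence between two cells into a bound on the number of slow modes.

\begin{lemma}\label{lem:upper}
Let $0<\theta'<\theta$ and $a\in\real$. Let $x$ have law $\mu$, and let $s$ be independent and uniform on $[0,1/L]$. Suppose that for each $\theta''\ge\theta'$, the joint law $\nu$ of the cells $P\ni x$ and $P'\ni\Psi_{\theta''L+s}x$ satisfies
\begin{equation}\label{eq:ratio}
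\nu(P,P')\le\sigma^{-a}\mu(P)\mu(P')\quad\text{w.h.p.}
\end{equation}
Then for every $\eta$ we have $\mathcal N_\eta(\theta)\le C\sigma^{-a}$ for small $\sigma$.
\end{lemma}

\paragraph{Proof} Fix $\theta^*\in(\theta',\theta)$. The probability measures with second moment at most $(\pi/\theta^*)^2$ form a weakly compact set. By Bohman's inequality, there are therefore $\gamma>0$ and finitely many $\theta_i\ge\theta'$ such that the characteristic function of each of them exceeds $\gamma$ in modulus at some $\theta_i$.

Let $\nu_i$ be the law corresponding to $\theta''=\theta_i$. Call a pair of cells good if it satisfies \eqref{eq:ratio}, and bad otherwise. Let $S_i$ be the integral operator whose kernel is $\nu_i(P,P')/(\mu(P)\mu(P'))$ on good pairs and zero on bad ones. Its Hilbert--Schmidt norm satisfies $\|S_i\|_{HS}^2\le\sigma^{-a}$. Let $b_i(x)$ be the conditional probability of a bad pair, given that the first cell contains $x$. Then $\int b_i\,d\mu=o(1)$. By the Cauchy--Schwarz inequality, for real $u$,
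\begin{equation}\label{eq:hs}
\Big|L\int_0^{1/L}\langle\bar u,U^{\theta_iL+s}\bar u\rangle\,ds\Big|\le\|u\|\Big(\|S_iu\|+\Big(\int b_iu^2\,d\mu\Big)^{1/2}\Big).
\end{equation}

Let $Z$ be the set of points of $X$ that are thin or outside $K$, and put $Z'=\Psi_{[-L,L]}Z$. Then $\mu(Z')=o(1)$. For thin points, use \eqref{eq:harnack} and a union bound over $O(L/\epsilon^2)$ times. For the others, use $\log|\vec V(\Psi_tx)|=o(|t|)$. Put $W=M\lambda_\theta(1_{Z'}+\sum_ib_i)$, where $M\to\infty$ so slowly that $\int W\,d\mu=o(\lambda_\theta)$.

Let $u$ be a real normalized eigenfunction of $\Lap+W$ with eigenvalue below $\lambda_\theta$. Then $\Q(u)\le\lambda_\theta$ and $\int(1_{Z'}+\sum_ib_i)u^2d\mu\le1/M$. Put
\[
\beta(x)=\min\big(1,\ L^{-1}\inf\{|t|:\Psi_tx\in Z\}\big),\qquad u_1=\beta\tilde u .
\]
Lemma~\ref{lem:form}(a),(b) give $\|u_1-u\|+\|\bar u-u\|=o(1)$ and
\[
\|Vu_1\|\le\|1_{X\setminus Z}V\tilde u\|+L^{-1}\|1_{Z'}\tilde u\|\le(1+o(1))\frac{\pi}{\theta L}.
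\]
So the spectral measure of $u_1/\|u_1\|$ for the group $t\mapsto U^{tL}$ has second moment at most $(\pi/\theta^*)^2$. Hence $|\langle u_1,U^{\theta_iL}u_1\rangle|\ge\gamma-o(1)$ for some $i$. The left side of \eqref{eq:hs} differs from this quantity by $o(1)$. Thus $\|S_iu\|\ge\gamma/2$. Summing over an orthonormal family of such eigenfunctions bounds their number by $4\gamma^{-2}\sum_i\|S_i\|_{HS}^2$. \qed

\medskip
For the lower bound, we attach to each state a random label that is insensitive to noise of size $\sigma$ over a long time. Call $\beta:X\to[0,1]$ a \emph{cutoff} if $\beta=1$ w.h.p., $\beta$ is $C/L$-Lipschitz along orbits, and $\osc\beta\le\sigma^c$. Since $V\beta=0$ a.e.\ on $\{\beta=1\}$, a cutoff satisfies $\|V\beta\|=o(1/L)$. Products of cutoffs are cutoffs. Fix a smooth $\varphi:\real\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Then $\varphi(4L^{-1}\log(1/|\vec V|))$ is a cutoff vanishing outside $K$.

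\begin{lemma}\label{lem:lower}
Let $\theta'>\theta$, $t=\theta'L$ and $a\in\real$. Let $\Phi(x,z)\ge0$ be continuous, with $z$ in a Euclidean space and $\int\Phi(x,z)^2dz=1$. Suppose there are a cutoff $\beta$ and a set $\Omega$ with $\mu(\Omega)\to1$ such that:
\begin{itemize}
\item[(i)] $\|\Phi(\Psi_sx,\cdot)-\Phi(\Psi_sy,\cdot)\|_{L^2(dz)}\le\sigma^c$ whenever $0\le s\le t$, $|x-y|\le\sigma$ and $\beta(x)>0$;
\item[(ii)] for every $z$, the set $\Omega_z=\{x\in\Omega:\Phi(x,z)\ne0\}$ satisfies $\mu(\Psi_{[0,1]}\Omega_z)\le\sigma^a$.
\end{itemize}
Then $\mathcal N_\eta(\theta)\ge cL^{-2}\sigma^{-a}$ for $\eta<1-(\theta/\theta')^2$ and small $\sigma$.
\end{lemma}

\paragraph{Proof} We may assume that $\Omega$ is compact and that $\beta$ vanishes outside $K$. Let $w(s)=\sqrt{2/t}\,\sin(\pi s/t)$ on $[0,t]$, and $w=0$ elsewhere. Define
\[
\Xi(x,z)=\Big(\int w(s)^2\,\Phi(\Psi_sx,z)^2\,ds\Big)^{1/2},\qquad u=\beta\,\Xi .
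\]
Regard these as functions of $x$ with values in $L^2(dz)$. Then $|\Xi(x)|=1$. The reverse triangle inequality gives
\[
|\Xi(\Psi_sx)-\Xi(x)|\le\|w(\cdot-s)-w\|_{L^2(\real)}\le\pi|s|/t .
\]
Together with (i), it also gives $\osc u\le C\sigma^c$. By Lemma~\ref{lem:form}(c), $\Q(u)\le(1+o(1))\lambda_{\theta'}$.

Let $W$ be admissible. Let $\Pi$ be the spectral projection of $\Lap+W$ onto $[0,\lambda_\theta)$, and let $N$ be its rank. Since $|u|\le1$,
\[
\lambda_\theta\|(I-\Pi)u\|^2\le\Q(u)+\int W\,d\mu\le\big((\theta/\theta')^2+\eta+o(1)\big)\lambda_\theta .
\]
As $\|u\|\to1$, we get $\|\Pi u\|\ge c$.

The kernel of $\Pi$ satisfies $\int\Pi(x,x)\,d\mu=N$. Put
\[
E_z=\Psi_{[-t,0]}\Omega_z\cap\{x:\Pi(x,x)\le LN\},\qquad u'(x,z)=1_{E_z}(x)\,u(x,z).
\]
If $x\notin\Psi_{[-t,0]}\Omega_z$, only times with $\Psi_sx\notin\Omega$ contribute to $\Xi(x,z)$. Hence $\|u-u'\|^2\le\mu(X\setminus\Omega)+1/L$, and $\|\Pi u'\|\ge c/2$. On the other hand, for each $z$,
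\[
\|\Pi u'(\cdot,z)\|^2\le\|u(\cdot,z)\|^2\int_{E_z}\Pi(x,x)\,d\mu\le CL^2N\sigma^a\,\|u(\cdot,z)\|^2 .
\]
Integrating in $z$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Put $\Theta=1/\chi^++1/\chi^-$, so that $D=h\Theta$. For a set of times $J$, let $B_J(x,\varrho)$ be the set of $y$ with $|\Psi_sx-\Psi_sy|\le\varrho$ for all $s\in J$. Fix a small $\gamma>0$. We use two published results, applied to the time-one map.

\emph{Local entropy} \cite{BK83}. For small $\varrho$, a.e.\ $x$ and all large $t$,
\[
e^{-(h+\gamma)t}\le\mu(B_{[0,t]}(x,\varrho/2))\le\mu(B_{[0,t]}(x,3\varrho))\le e^{-(h-\gamma)t}.
\]
The points satisfying the first inequality can be covered by $e^{(h+\gamma)t}$ such balls of radius $\varrho$.

\emph{Local dimension} \cite{LY85}. The upper local dimension is a.e.\ at most the sum of the unstable dimension, the stable dimension, and the multiplicity of the zero exponent. Here these are $h/\chi^+$, $h/\chi^-$ and $1$. So a set of measure $1-o(1)$ meets at most $\sigma^{-1-D-\gamma/2}$ cells. It follows that the cell $P$ of a random point satisfies
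\begin{equation}\label{eq:cell}
\mu(P)\ge\sigma^{1+D+\gamma}\quad\text{w.h.p.}
\end{equation}

\paragraph{Separation of orbits} Choose $t_1$ so large that the Lipschitz functions $a^\pm=t_1^{-1}\log\|D\Psi_{\pm t_1}\|$ have means below $\chi^\pm+\gamma$. As long as two orbits stay within a small fixed distance,
\[
|\Psi_{\pm s}x-\Psi_{\pm s}y|\le C|x-y|\exp\int_0^s\big(a^\pm(\Psi_{\pm s'}x)+\gamma\big)\,ds' .
\]
To see this, apply the chain rule over blocks of length $t_1$, and average the logarithm of the bound over the starting time of the first block. Put
\[
s_\pm=\frac{(1-2\gamma)L}{\chi^\pm+2\gamma},\qquad I=[-s_-,s_+],\qquad
F^\pm(x)=\max_{0\le s\le s_\pm}\int_0^s\big(a^\pm(\Psi_{\pm s'}x)-\chi^\pm-\gamma\big)\,ds' .
\]
Then $|I|=(\Theta-O(\gamma))L$, and $F^\pm=o(L)$ a.e. Call $x$ \emph{tame} if both $F^\pm(x)\le\gamma L$. By a continuity argument in time,
\begin{equation}\label{eq:tame}
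x\text{ tame},\ |x-y|\le\sigma\quad\Longrightarrow\quad y\in B_I(x,C\sigma^\gamma).
\end{equation}

For arbitrary $x,y$ with $|x-y|\le\sigma$, the same bound holds until the integral defining $F^\pm$ first reaches $\gamma L$ for one of them. Up to that time the two integrals differ by $O(L\sigma^\gamma)$. Hence $\osc\min(F^\pm,\gamma L)\le CL\sigma^\gamma$. Also, $F^\pm$ is $C$-Lipschitz along orbits. So $\beta=\varphi(F^+/\gamma L)\,\varphi(F^-/\gamma L)$ is a cutoff supported on tame points.

\paragraph{Lower bound} For $\theta\ge\Theta$ there is nothing to prove. Let $\theta<\theta'<\Theta$, and take $\gamma$ so small that $|I|>\theta'L$. Put $J=[-s_-,s_+-\theta'L]$. Let $\psi\ge0$ be a smooth bump on $\real^m$, dilated to radius $\sigma^{\gamma/2}$ and normalized in $L^2$. Define
\[
\Phi(x,z)=\prod_{i\in J\cap\mathbb Z}\psi(z_i-\Psi_ix).
\]
By \eqref{eq:tame}, condition (i) of Lemma~\ref{lem:lower} holds with the bound $CL\sigma^{\gamma/2}$.

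Let $\Omega$ be the set where $\mu(B_J(x,3\varrho))\le e^{-(h-\gamma)|J|}$. If $x\in\Omega_z$, then $\Omega_z\subset B_J(x,\varrho)$. So $\Psi_{[0,1]}\Omega_z$ is covered by boundedly many time translates of $B_J(x,3\varrho)$. Thus (ii) holds with $a=h(\Theta-\theta')-O(\gamma)$. Apply the lemma, and let $\gamma\to0$ and then $\theta'\downarrow\theta$.

\paragraph{Upper bound} Let $\theta'<\min(\theta,\Theta)$, $\theta''\ge\theta'$ and $t=\theta''L$. Put $J=I\cup(t+I)$. For small $\gamma$ we have $|J|\ge|I|+\theta'L$. Let $J^*$ be the convex hull of $J$, and let $J_0=J^*\setminus J$, which may be empty.

By local entropy, there is a set $\Omega$ of measure $1-o(1)$ with two properties. It is covered by $e^{(h+\gamma)|J_0|}$ sets $B_{J_0}(\cdot,\varrho)$, and $\mu(B_{J^*}(y,3\varrho))\le e^{-(h-\gamma)|J^*|}$ for $y\in\Omega$. Consequently, for every $x$,
\begin{equation}\label{eq:two}
\mu\big(\Psi_{[0,1/L]}(\Omega\cap B_J(x,\varrho))\big)\le e^{(h+\gamma)|J_0|-(h-\gamma)|J^*|}\le\sigma^{D+h\theta'-O(\gamma)} .
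\end{equation}

With $(x,s)$ as in Lemma~\ref{lem:upper}, let $G$ be the event that $x\in\Omega$, that $x$ and $\Psi_{t+s}x$ are tame, and that $|\vec V|\ge1/L$ at both points. It holds w.h.p. Fix cells $P,P'$. Let $Y$ be the set of $x$ that give this pair for some $s$ with $(x,s)\in G$. By \eqref{eq:tame}, applied at both points, $Y\subset\Omega\cap B_J(x,\varrho)$ for any $x\in Y$.

If $Y\neq\emptyset$, the speed in $P$ and in $P'$ is at least $1/(2L)$. An orbit segment of duration $1/L$ therefore spends time at most $CL\sigma$ in either cell. For $P$, this and invariance give $\mu(Y)\le CL^2\sigma\,\mu(\Psi_{[0,1/L]}Y)$. For $P'$, it shows that given $x$, the event $\Psi_{t+s}x\in P'$ has probability at most $CL^2\sigma$. By \eqref{eq:two}, the event $G$ thus contributes at most $\sigma^{2+D+h\theta'-O(\gamma)}$ to $\nu(P,P')$.

The pairs for which $G$ contributes less than half of $\nu(P,P')$ have total probability $o(1)$. Using \eqref{eq:cell} for both cells, we conclude that w.h.p.
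\[
\frac{\nu(P,P')}{\mu(P)\mu(P')}\le\sigma^{-(D-h\theta')-O(\gamma)} .
\]
For each $\theta''$, the number $\gamma$ is arbitrary. So Lemma~\ref{lem:upper} applies with every $a>D-h\theta'$. Let $\theta'\uparrow\min(\theta,\Theta)$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Choose $\theta_0$ so that the first two derivatives of $\Psi_s$ are bounded by $\sigma^{-1/20}$, for $|s|\le\theta_0L$ and small $\sigma$. Over these times, linearizing the flow on a ball of radius $\sigma^{3/4}$ causes an error $o(r)$.

Let $E_i$ be the Oseledets spaces, with exponents $\chi_i$. For a.e.\ point, $D\Psi_s$ multiplies all lengths in $E_i$ by $e^{\chi_is+o(|s|)}$, and the projections onto the $E_i$ have norms $e^{o(|s|)}$ along the orbit. The vector $\vec V$ has exponent zero. Fix $0<\theta'<\theta_0$ and a small $\gamma>0$.

\paragraph{Lower bound} Let $\theta'>\theta$ and $t=\theta'L$. Put $A_i=D\Psi_i(\Psi_{-i}x)$, and define an $m\times m$ matrix and a labeling function by
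\[
\Sigma(x)=I+\sum_{i=0}^{\lceil t\rceil}A_iA_i^*,\qquad
\Phi(x,z)=c(x)\,\psi\big(\sigma^{\gamma-1}\Sigma(x)^{-1/2}(z-x)\big).
\]
Here $\psi\ge0$ is a smooth radial bump supported in the unit ball, and $c(x)$ normalizes $\Phi$ in $L^2(dz)$. By the choice of $\theta_0$, we have $\|\Sigma(x)-\Sigma(y)\|\le\sigma^{1/2}$ when $|x-y|\le\sigma^{3/4}$.

Let $x=\Psi_sx_0$ and $y=\Psi_sy_0$, with $0\le s\le t$ and $|x_0-y_0|\le\sigma$. Then $y-x=A_{\lceil s\rceil}\xi+o(\sigma)$ with $|\xi|\le C\sigma$. Hence $|\Sigma(x)^{-1/2}(y-x)|\le C\sigma$. So condition (i) of Lemma~\ref{lem:lower} holds, with $\beta=1$ and the bound $C\sigma^\gamma$.

Let $B$ denote a unit ball. Then $\Sigma(x)^{1/2}B\subset B+\sum_iA_iB$. For a.e.\ $x$, vectors in the last sum have $E_l$-components of length at most $e^{\max(\chi_l,0)t+o(L)}$. By the entropy formula, $\Sigma(x)^{1/2}B$ is thus covered by $e^{ht+o(L)}$ unit balls. Let $\Omega$ be the set where $e^{ht+\gamma L}$ balls suffice, and where $\mu(B(x,C\sigma))\le\sigma^{1+D-\gamma}$. It has measure $1-o(1)$.

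If $x\in\Omega_z$, then $\Omega_z\subset x+3\sigma^{1-\gamma}\Sigma(x)^{1/2}B$. Hence $\Omega_z$ is covered by $\sigma^{-h\theta'-O(\gamma)}$ balls of radius $\sigma$ centered in $\Omega$. The image of each under $\Psi_{[0,1]}$ is covered by $O(1/\sigma)$ time translates of the concentric ball of radius $C\sigma$. So (ii) holds with $a=D-h\theta'-O(\gamma)$. Let $\gamma\to0$ and then $\theta'\downarrow\theta$.

\paragraph{Upper bound} Let $\theta'<\theta$, $\theta''\ge\theta'$ and $t=\theta''L$. Take $x,s,P,P'$ as in Lemma~\ref{lem:upper}. Estimate \eqref{eq:cell} holds by the dimension hypothesis. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
-\log\Pr(P'\mid P)\ge(1+h\theta'-o(1))L\quad\text{w.h.p.}
\end{equation}
We prove a lower bound on the mean of a related quantity, and a matching upper bound that holds w.h.p.

Fix a large $t_1$. Choose $t_0\in(\theta'L-t_1,\theta'L]$ with $t-t_0$ a multiple of $t_1$. Let $y=\Psi_{t-t_0}x$, and let $P''$ be its cell. Put $\iota=-\log\Pr(P'\mid P,P'')$. Let $G$ be an event, holding w.h.p., on which the Oseledets estimates at $y$ hold over $[0,t_0]$ with uniform errors $o(L)$, and $|\vec V(y)|\ge1/L$.

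On $G$, linearization and the entropy formula show that $\Psi_{t_0}P''$ meets at most $e^{ht_0+o(L)}$ cells. The further shift by $s$ multiplies this number by at most $C/r$. Hence
\begin{equation}\label{eq:iota}
\iota\le(1+h\theta'+o(1))L\quad\text{w.h.p.}
\end{equation}

Next suppose that two outcomes $(y,s)$ and $(y',s')$ in $G$ give the same cells $P''$ and $P'$. Write $y'=\exp_y\xi$, so that $|\xi|\le Cr$. Flowing back from $P'$ gives $|y-\Psi_{s'-s}y'|\le Cr\sigma^{-1/20}$, and hence $|s'-s|\le CLr\sigma^{-1/20}$. We may therefore linearize:
\[
\big|D\Psi_{t_0}(y)\big(\xi+(s'-s)\vec V(y)\big)\big|\le Cr .
\]
The component with exponent zero gives $|s'-s|\le\sigma^{1-o(1)}$. The components of $\xi$ with positive exponents have length at most $\sigma^{1-o(1)}$ at time $t_0$. The other components satisfy the same bound at time $0$. It follows that
\begin{equation}\label{eq:ends}
|s'-s|+\max_{0\le t'\le t_0}|\Psi_{t'}y-\Psi_{t'}y'|\le\sigma^{1-o(1)} .
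\end{equation}

Let $\Part^*$ be the grid partition of side $\sigma^{1-\gamma}$. Let $R$ record $\lfloor s/\sigma^{1-\gamma}\rfloor$, together with the elements of $\Part^*$ containing $\Psi_{it_1}y$ for $1\le i\le t_0/t_1$. Write $\Ent$ for Shannon entropy. By \eqref{eq:ends}, given $G$, $P''$ and $P'$, each entry of $R$ has a number of possible values bounded independently of $t_1$. Given $P''$ alone, $R$ has at most $e^{CL}$ values. Thus
\[
\Ent(R\mid P'',P')\le CL/t_1+o(L).
\]

The first entry of $R$ is independent of $x$, and has entropy $(1-\gamma-o(1))L$. Each later entry, conditioned on the entire earlier $\Part^*$-itinerary under $\Psi_{t_1}$, has entropy $h(\Psi_{t_1},\Part^*)$. This tends to $ht_1$, because the diameter of $\Part^*$ tends to zero. Refining the conditioning from $\Part^*$ to $\Part$ at the two times $0$ and $t-t_0$ costs $O(\gamma L)$. Hence $\Ent(R\mid P,P'')\ge(1+h\theta'-O(\gamma))L$. Subtracting the two bounds gives
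\[
\mathbb E\,\iota=\Ent(P'\mid P,P'')\ge\big(1+h\theta'-O(\gamma+1/t_1)\big)L .
\]

There are at most $\sigma^{-C}$ cells, so $\iota/L$ is bounded in $L^2$. Together with \eqref{eq:iota}, this gives
\[
\limsup_{\sigma\to0}\mathbb E\,(1+h\theta'-\iota/L)_+=O(\gamma+1/t_1).
\]
Finally, the ratio $\Pr(P'\mid P)/\Pr(P'\mid P,P'')$ has expectation at most one. So $-\log\Pr(P'\mid P)\ge\iota-\log L$ w.h.p. The left side depends on neither $\gamma$ nor $t_1$, and \eqref{eq:goal} follows.

Lemma~\ref{lem:upper} now applies with every $a>D-h\theta'$. Let $\theta'\uparrow\theta$. Since $\mathcal N_\eta(\theta)\ge1$, this also shows that $D-h\theta\ge0$. \qed

\section{Examples}\label{sect:examples}

\subsection{Integrable flows on the 2-torus}

Models I and II of \cite{DGS20} are
\[
\dot\vartheta^1=1+2^{-1/2}\cos\vartheta^1,\qquad\dot\vartheta^2=\zeta(1-2^{-1/2}\sin\vartheta^2),\qquad\zeta=30^{\pm1/2}.
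\]
They are observed through the non-injective map $f=(1+\frac12\cos\vartheta^2)e^{i\vartheta^1}$, with $\Delta t<1.1$.

Every point is regular. The polar angle of $g_x$ increases by less than one turn over a window, which gives (R1). A variation of $\vartheta^2$ moves the curve radially wherever $\sin\vartheta^2\ne0$, which gives (R2). The support of $p_x$ determines $\vartheta^1(t)$ and $\cos\vartheta^2(t)$. Since $\dot\vartheta^2>0$, it determines $x$, which gives (R3).

Theorem~\ref{thm:koop} therefore applies to these partial observations. The eigenvalues of $V^*V$ accumulate at zero, so the $l$-th eigenvalue of $\Lap$ tends to zero for each fixed $l$. The measure $\mu$ has a positive smooth density, so there are no thin points. By Lemma~\ref{lem:form}(a),(b), the corresponding normalized eigenfunction satisfies $\|U^t\phi_l-\phi_l\|\to0$ for every $t$. This agrees with the alignment of eigenvectors with orbits reported in \cite{DGS20}.

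\subsection{Lorenz attractor}

At the classical parameters, the Lorenz 63 system has an ergodic physical measure with $h=\chi^+>0$ \cite{T02,APPV09}. Its support contains an equilibrium. Theorem~\ref{thm:koop} applies for every window length, both to the full observation and to typical observations with two components. Theorem~\ref{thm:three} applies to the full observation with a short window, by (U2). The usual numerical values $\chi^+\approx0.91$ and $\chi^-\approx14.57$ give approximately $(1.06-0.91\,\theta)_+$ for the exponent in \eqref{eq:weyl}.

\section{Conclusion}

At small bandwidth and for regular observations, the bistochastic Hellinger operator on window measures approximates the square of the Koopman generator, although it uses no time ordering. Under the additional hypotheses of Theorems~\ref{thm:three} and~\ref{thm:any}, its stable count of slow modes determines the dimension and the entropy of the invariant measure. We have not treated scalar observations, finite-sample rates, the ordinary eigenvalue count, or timescales beyond $\theta_0\log(1/\sigma)$ in dimensions above three.

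\end{document}
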